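# Invariance Principles in Capacity for $G$-SDEs: Sharp Criteria for Finitely Many Equilibria with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariance principle for stochastic differential equations driven by $G$-Brownian motion ($G$-SDEs) gives quasi-sure convergence. We ask whether it also holds in capacity, that is, whether one settling time serves all volatility scenarios. In general it does not. We first prove that a non-negative $G$-semimartingale with quasi-continuous data converges in capacity exactly when its limit is quasi-continuous. We then settle the question for autonomous equations with a strict Lyapunov function and finitely many equilibria, when the noise is elliptic off the equilibria and has an elliptic first-order part at each of them. Each equilibrium has a lower and an upper Lyapunov exponent, $\underline\lambda\le\overline\lambda$. The solution converges to its quasi-sure limit in distribution if and only if no interval $(\underline\lambda,\overline\lambda)$ contains $0$, and in capacity if and only if no interval $(\underline\lambda,\overline\lambda]$ does. Given exponential dissipation at infinity, the convergence in capacity is exponentially fast if and only if no interval $[\underline\lambda,\overline\lambda]$ contains $0$. When the first condition fails, the distribution converges to an invariant sublinear expectation of full support, although quasi-every path tends to an equilibrium.

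## 1. Introduction

The long-run behavior of a dynamical system is often read from a Lyapunov function whose dissipation vanishes on some set. LaSalle's invariance principle [14] places all limit points in that set. Mao [16] extended the principle to Itô equations through the semimartingale convergence theorem [15]. Since almost sure convergence implies convergence in probability, his result also provides a deterministic time after which the solution is near the set with high probability.

When the volatility is only known to lie in a given range, a natural model is Peng's $G$-Brownian motion [17]. X. Peng, Zhou, Lin and Mao [18] proved a $G$-semimartingale convergence theorem and an invariance principle for
$$dx(t)=f(x(t),t)\,dt+g(x(t),t)\,dB(t)+h(x(t),t)\,d\langle B\rangle(t),\qquad x(0)=x_0. \tag{1}$$
They showed that if $\mathcal LV\le\gamma(t)-\eta(x)$, with $V$ radially unbounded and $\gamma$ integrable, then $x(t)$ approaches $\operatorname{Ker}\eta$ almost surely in every volatility scenario $Q$. Convergence in the capacity $c=\sup_QQ$ does not follow automatically. The implication holds for sublinear expectations with a monotone continuity property [3], but fails for general sequences under $G$-expectation [10, Remark 3.15].

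We therefore ask: *does the invariance principle hold in capacity?* The closest results concern the limit of $\hat{\mathbb E}[\varphi(x(t))]$. Hu, Li, Wang and Zheng [8] obtained it under strong dissipativity, and found that it can differ from the limit of time averages. Zhao and Zhao [19, 20] treated weakly dissipative equations with everywhere elliptic noise, and Feng and Zhao [6] treated $G$-Brownian motion on compact manifolds. In these works the initial state is forgotten, which rules out several equilibria. Castorina, Cesaroni and Rossi [2] studied Bellman equations that degenerate at a boundary which repels under every control. Our answer turns on equilibria that attract in some scenarios and repel in others.

Section 2 collects notation and quoted results. Section 3 proves the following complement to the convergence theorem of [18].

**Theorem 1.1.** *Let $Z=Z(0)+A^1-A^2+M$ be a non-negative $G$-semimartingale as in Section 3, with $Z(t)$, $A^1(t)$ and $A^1(\infty)$ quasi-continuous. Then $Z(t)\to Z(\infty)$ in capacity if and only if $Z(\infty)$ is quasi-continuous.*

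The proof applies Dini's theorem on the set of scenarios to a strictly concave function of $Z$. Section 4 deduces a sufficient condition that needs no ellipticity, and then proves our main result.

**Theorem 1.2.** *Suppose that (1) is autonomous, with a strict Lyapunov function, a finite set $\mathcal E$ of equilibria and nondegenerate noise, as specified in Assumption 4.3. Let $\underline\lambda_p\le\overline\lambda_p$ be the Lyapunov exponents at $p\in\mathcal E$, and let $x(\infty)$ be the quasi-sure limit of $x(t)$.*

*(i) $\operatorname{dist}(x(t),\mathcal E)\to0$ in capacity $\iff$ $x(t)\to x(\infty)$ in distribution $\iff$ $0\notin(\underline\lambda_p,\overline\lambda_p)$ for all $p$.*

*(ii) $x(t)\to x(\infty)$ in capacity $\iff$ $x(\infty)$ is quasi-continuous $\iff$ $0\notin(\underline\lambda_p,\overline\lambda_p]$ for all $p$.*

*(iii) Suppose also that $\mathcal LV\le-\beta_0V$ outside a bounded set, for some $\beta_0>0$. Then $c(|x(t)-x(\infty)|>\varepsilon)$ decays exponentially for every $\varepsilon>0$ $\iff$ $0\notin[\underline\lambda_p,\overline\lambda_p]$ for all $p$.*

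The mechanism is one of timing. If $\underline\lambda_p<0<\overline\lambda_p$, a scenario can hold the solution near $p$ and release it at a prescribed late time. If $\overline\lambda_p=0$, a release is still possible, but its time cannot be prescribed. Combining these facts with a Harnack inequality, we also show that the distribution of $x(t)$ converges in every case of the theorem. The limit has full support when the conditions in (i) fail (Theorem 4.8). Section 5 gives examples, Section 6 concludes, and the local estimates are proved in the Appendix.

## 2. Preliminaries

Let $B$ be the canonical process on $\Omega=C_0(\mathbb R_+;\mathbb R^m)$. Let $\Gamma$ be a nonempty compact convex set of non-negative definite $m\times m$ matrices, and put $G(S)=\frac12\max_{a\in\Gamma}\operatorname{tr}(aS)$. Let $\mathcal Q$ be the set of laws under which $B$ is a martingale and $\langle B\rangle$ has a $\Gamma$-valued density. This set is weakly compact and represents the $G$-expectation [4, 5]. We write
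$$\hat{\mathbb E}=\sup_{Q\in\mathcal Q}E_Q,\qquad c=\sup_{Q\in\mathcal Q}Q.$$
A property holds quasi-surely (q.s.) if it holds almost surely under every $Q\in\mathcal Q$. Under each $Q$, with the augmented filtration, (1) is an ordinary Itô equation. With summation over repeated indices, put
$$L^au=(f^k+h^{kij}a_{ij})u_{x_k}+\tfrac12\operatorname{tr}(gag^\top\nabla^2u),\qquad \mathcal Lu=u_t+\max_{a\in\Gamma}L^au .$$
Writing $q^a(u)=\nabla u^\top gag^\top\nabla u$, we have
$$L^aF(u)=F'(u)L^au+\tfrac12F''(u)\,q^a(u). \tag{2}$$
Constants $C$ may change from line to line, but never depend on $Q$ or on time.

**Definition 2.1.** We say that $X(t)\to X$ *in capacity* if $c(|X(t)-X|>\varepsilon)\to0$ for all $\varepsilon>0$. We say that $X(t)\to X$ *in distribution* if $\hat{\mathbb E}[\varphi(X(t))]\to\hat{\mathbb E}[\varphi(X)]$ for all bounded continuous $\varphi$. A q.s. finite random vector $X$ is *quasi-continuous* if $\varphi(X)\in L^1_G(\Omega)$ for all bounded Lipschitz $\varphi$. Here $L_G^1(\Omega)$ is the completion of $C_b(\Omega)$ under $\hat{\mathbb E}|\cdot|$.

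The next lemma is essentially contained in [4].

**Lemma 2.2.**

*(a) A limit in capacity of quasi-continuous vectors is quasi-continuous.*

*(b) If the $X(t)$ are bounded and quasi-continuous and $E_Q[X(t)]\downarrow0$ for every $Q$, then $\hat{\mathbb E}[X(t)]\to0$.*

*(c) If $X$ is quasi-continuous, then $c(|X|>n)\to0$. Continuous functions of finitely many quasi-continuous vectors are quasi-continuous.*

**Proof.** Part (a) follows from the completeness of $L^1_G$. In (b), the maps $Q\mapsto E_Q[X(t)]$ are continuous [4, Lemma 29], so Dini's theorem applies. For (c), apply (b) to $(|X|-n)^+\wedge1$, then approximate by bounded Lipschitz functions and use (a). ∎

We quote the following interior estimates.

**Theorem 2.3** ([7, 12, 13]).

*(a) Continuous viscosity solutions of uniformly elliptic or parabolic Bellman equations with bounded Lipschitz coefficients are classical. They satisfy interior $C^{2+\alpha}$ estimates in terms of their supremum norm and the data.*

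*(b) Let $K$ be a compact subset of a connected open set $U$. Let $L$ be a uniformly elliptic operator on $U$ in nondivergence form, with bounded measurable, possibly time-dependent coefficients and no zero-order term. For $0<s<t$, non-negative classical solutions of $\partial_tw=Lw$ on $(0,t+1)\times U$ satisfy*
$$\max_Kw(s,\cdot)\le H\min_Kw(t,\cdot).$$
*Here $H$ depends only on $K,U,s,t$, the ellipticity and the coefficient bounds. Bounded solutions satisfy interior Hölder estimates that are uniform in the same sense. Non-negative solutions of the elliptic equation $Lw=k$ satisfy $\max_Kw\le H(\min_Kw+\sup|k|)$.*

## 3. $G$-Semimartingale Convergence Theorem in Capacity

Let $Z(t)=Z(0)+A^1(t)-A^2(t)+M(t)\ge0$, where all processes are adapted and $A^1,A^2,M$ start from $0$. Assume that $A^1$ is continuous and non-decreasing, and that $A^2$ is right-continuous and non-decreasing. Assume that $M$ is a continuous local supermartingale under every $Q$, as is any continuous $G$-supermartingale. If $A^1(\infty)<\infty$ q.s., then $Z$, $A^2$ and $M$ have finite limits q.s. This follows, as in [18], by applying the classical theorem [15] under each $Q$.

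**Theorem 3.1.** *Suppose that $A^1(\infty)$ and all $Z(t)$, $A^1(t)$ are quasi-continuous. Then the following are equivalent.*

*(a) $Z(\infty)$ is quasi-continuous.*

*(b) $Z(t)\to Z(\infty)$ in capacity.*

*(c) $A^2(\infty)-A^2(t)$ and $\sup_{s\ge t}|M(s)-M(t)|$ tend to $0$ in capacity.*

**Proof.** By Lemma 2.2(b), $(A^1(\infty)-A^1(t))\wedge1\to0$ in capacity, so (c) implies (b). By Lemma 2.2(a), (b) implies (a).

Assume (a) and fix $Q$. Write $M=N-A^3$, where $N$ is a continuous local martingale and $A^3$ is continuous and non-decreasing. Put
$$J=A^2+A^3+\tfrac12\langle N\rangle,\qquad Y=e^{-A^1}(2-e^{-Z})\in[0,2].$$
Itô's formula gives
$$dY\le e^{-A^1-Z_-}(dN-dJ).$$
Indeed, the coefficient of $dA^1$ is $-2e^{-A^1}(1-e^{-Z})\le0$, and the jumps obey the inequality by concavity. Thus $Y$ is a supermartingale. With $S=A^1(\infty)+\sup_tZ(t)$, we also get
$$E_Q\big[e^{-S}(J(\infty)-J(t))\big]\le E_Q[Y(t)-Y(\infty)].$$
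The right side decreases to $0$, and $Y(t)-Y(\infty)$ is quasi-continuous. By Lemma 2.2(b), the convergence is uniform in $Q$.

On $\{Z(0)\le n\}$, the process $Z+n-A^1$, stopped when $A^1$ reaches $n$, is a non-negative supermartingale. Hence
$$c(\sup_tZ(t)>k)\le 2n/k+c(Z(0)+A^1(\infty)\ge n),$$
and Lemma 2.2(c) gives $c(S>k)\to0$. Consequently $Q(J(\infty)-J(t)>\delta)\to0$ uniformly in $Q$, for every $\delta>0$. Finally, stopping and Doob's inequality give
$$Q\Big(\sup_{s\ge t}|N(s)-N(t)|>\varepsilon\Big)\le\delta/\varepsilon^2+Q\big(\langle N\rangle(\infty)-\langle N\rangle(t)>\delta\big).$$
This proves (c). ∎

## 4. Invariance Principle in Capacity

We begin with the hypotheses of the invariance principle in [18].

**Assumption 4.1.** The coefficients $f,g,h$ are continuous. On each ball they are bounded and Lipschitz in $x$, uniformly in $t$. There are non-negative functions $V\in C^{2,1}(\mathbb R^d\times\mathbb R_+)$, $\gamma\in L^1(\mathbb R_+)$ and $\eta\in C(\mathbb R^d)$ such that $\mathcal LV\le\gamma(t)-\eta(x)$ and $\inf_tV(x,t)\to\infty$ as $|x|\to\infty$.

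**Theorem 4.2.** *Under Assumption 4.1, suppose that $\lim_{t\to\infty}V(x(t),t)$ is quasi-continuous. Then $\sup_{s\ge t}\operatorname{dist}(x(s),\operatorname{Ker}\eta)\to0$ in capacity.*

**Proof.** By Itô's formula, $Z(t)=V(x(t),t)$ has the form of Section 3, with $dA^1=\gamma\,dt$ and $dA^2\ge\eta(x(t))\,dt$. Since $Z(t)+\int_t^\infty\gamma$ is a non-negative supermartingale under every $Q$,
$$c\Big(\sup_t|x(t)|\ge R\Big)\to0\qquad(R\to\infty). \tag{3}$$
So $x(t)$ is a limit in capacity of solutions of equations with truncated, Lipschitz coefficients. These lie in $L^2_G$ [17], and therefore $x(t)$ and $Z(t)$ are quasi-continuous. Theorem 3.1 now shows that $\int_t^\infty\eta(x(s))\,ds\to0$ in capacity.

Let $K=\{x:|x|\le R,\ \operatorname{dist}(x,\operatorname{Ker}\eta)\ge\varepsilon\}$, and let $\sigma$ be the first visit to $K$ from time $t$ on. On the closed $\varepsilon/2$-neighborhood of $K$, the coefficients are bounded and $\eta\ge\eta_0>0$. By Doob's inequality, $x$ stays in this neighborhood during $[\sigma,\sigma+s_0]$ with conditional probability at least $1/2$, for some $s_0>0$ independent of $Q$ and $t$. Thus
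$$Q(\sigma<\infty)\le2Q\Big(\int_t^\infty\eta(x(s))\,ds\ge s_0\eta_0\Big). \tag{4}$$
Together with (3), this proves the claim. ∎

The theorem applies, for instance, if $V$ is independent of $t$ and constant on $\operatorname{Ker}\eta$. We next allow several equilibria at different levels of $V$.

**Assumption 4.3.** The coefficients do not depend on $t$. The point $x_0$ lies in a connected open set $D\subset\mathbb R^d$ whose boundary $\mathcal E$ is finite and nonempty. Thus $D=\mathbb R^d\setminus\mathcal E$ if $d\ge2$, and $D$ is an interval if $d=1$.

**(H1)** The coefficients are locally Lipschitz on $\overline D$ and vanish on $\mathcal E$. There are non-negative $V\in C(\overline D)\cap C^2(D)$ and $\eta\in C(\overline D)$ such that $\operatorname{Ker}\eta=\mathcal E$, $\mathcal LV\le-\eta$ on $D$, and $V$ has bounded sublevel sets.

**(H2)** The matrices in $\Gamma$ are positive definite, and $g$ has rank $d$ on $D$. At each $p\in\mathcal E$,
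$$(f,g,h)(p+z)=(f_p,g_p,h_p)(z)+O(|z|^2),$$
where $f_p,g_p,h_p$ are Lipschitz and positively homogeneous of degree one, and $g_p(z)$ has rank $d$ for $z\ne0$. If $d=1$, only those $z$ pointing into $D$ are considered.

This assumption is in force for the rest of the section and in the Appendix. For small $r$ and large $R$, put
$$U_r(p)=\{z\in D:|z-p|<r\},\qquad K_{r,R}=\{z\in D:|z|\le R,\ \operatorname{dist}(z,\mathcal E)\ge r\}.$$
We use three basic facts.

**(F1) Paths.** The process $\log|x(t)-p|$ has bounded drift and diffusion coefficients near $p$, so the solution never leaves $D$. The proof of Theorem 4.2 therefore applies. For fixed $Q$, (3) and (4) recover the conclusion of [18] that $x(t)\to x(\infty)\in\mathcal E$ q.s.

For compact $K\subset D$, put $O_K(t)=\int_0^t1_K(x(s))\,ds$ and $\beta_K=\min_K\eta/(1+V)>0$. Then $(1+V(x(t)))e^{\beta_KO_K(t)}$ is a supermartingale under every $Q$, so
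$$c(O_K(\infty)>n)\le(1+V(x_0))e^{-\beta_Kn}. \tag{5}$$

**(F2) Feedbacks.** A *feedback* is a Borel map $a:\mathbb R_+\times D\to\Gamma$ that is locally Lipschitz in $x$, uniformly in $t$. Solve (1) with $dB=a(t,x(t))^{1/2}dW$, where $W$ is a standard Brownian motion. The resulting law of $B$ lies in $\mathcal Q$. Using an independent $W$, we may also follow any $Q\in\mathcal Q$ up to a bounded stopping time and a feedback afterwards. This again gives a law in $\mathcal Q$.

**(F3) The semigroup.** For $\varphi\in C_b(\overline D)$, let $u(t,z)=T_t\varphi(z)$ be $\hat{\mathbb E}[\varphi(x(t))]$ for the solution started at $z$. Then $(T_t)$ is a semigroup on $C_b(\overline D)$, and $u$ is a continuous viscosity solution of $u_t=\max_aL^au$. For Lipschitz data this is in [17], and the general case follows by truncation, since (3) is locally uniform in the starting point.

By Theorem 2.3(a), $u$ is classical on $(0,\infty)\times D$. Hence $u(t-s,x(s))$, $0\le s\le t$, is a supermartingale under every $Q$. Choosing a measurable maximizer $a$ shows that $u$ solves a linear equation, so Theorem 2.3(b) applies to $\pm u$ plus a constant. In particular, $\{u(t,\cdot)\}_{t\ge1}$ is equicontinuous on compact subsets of $D$. The Harnack inequality for $-T_t(-\varphi)$ gives, for every starting point in $D$,
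$$\inf_QE_Q[\varphi(x(1))]>0\qquad\text{if }0\le\varphi\not\equiv0. \tag{6}$$

For $p\in\mathcal E$, let $z(t)$ solve (1) with coefficients $f_p,g_p,h_p$ and $z(0)\neq0$. Define
$$\overline\lambda_p=\lim_{t\to\infty}\frac1t\sup_QE_Q\log|z(t)|,\qquad \underline\lambda_p=\lim_{t\to\infty}\frac1t\inf_QE_Q\log|z(t)|.$$
We call $p$ *ambiguous* if $\underline\lambda_p<0<\overline\lambda_p$. When $p$ is understood, we write $y(x)=-\log|x-p|$. The next four statements are proved in the Appendix.

**Proposition 4.4.** *These limits exist and do not depend on $z(0)$. There are smooth time-independent feedbacks $a^\pm$, constants $q_0,q_1>0$, and $C^2$ functions $y^\pm$ on some $U_{r_0}(p)$ for each $p$, such that on that set and for all $a\in\Gamma$,*
$$|y^\pm-y|+|L^ay^\pm|\le C,\qquad q_0\le q^a(y^\pm)\le q_1,$$
$$L^ay^+\ge-\overline\lambda_p-Ce^{-y},\qquad |L^{a^+}y^++\overline\lambda_p|\le Ce^{-y},$$
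$$L^ay^-\le-\underline\lambda_p+Ce^{-y},\qquad |L^{a^-}y^-+\underline\lambda_p|\le Ce^{-y}.$$

Thus $a^+$ is asymptotically the most repelling feedback, and $a^-$ the most attracting.

**Lemma 4.5.**

*(a) If $\underline\lambda_p\ge0$, then $c(\inf_t|x(t)-p|\le r)\to0$ as $r\to0$.*

*(b) If $\overline\lambda_p\ge0$, then $x(\infty)\ne p$ almost surely under $a^+$, for every starting point in $D$.*

*(c) If $\underline\lambda_p<0$, there is $\kappa>0$ such that, for small $r$, the solution started at $z\in U_r(p)$ ever leaves $U_r(p)$ with probability at most $C(|z-p|/r)^\kappa$ under $a^-$. If $\overline\lambda_p<0$, this holds under every $Q$. Both bounds also hold conditionally after a stopping time.*

The first of the two timing lemmas says that a late visit to a compact set cannot be scheduled by using only equilibria with $\overline\lambda_p\le0$.

**Lemma 4.6.** *Let $x_0$ be interior to $K_{r,R}$. Let $\tau_{r,R}$ be the first time at which $|x|\ge R$, or $|x-p|\le r$ for some $p$ with $\overline\lambda_p>0$. Then, for every $N>0$,*
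$$\lim_{t\to\infty}c\big(x(s)\in K_{r,R}\text{ for some }s\in[t-N,t]\text{ with }s\le\tau_{r,R}\big)=0.$$

The second says that near an ambiguous equilibrium, the value of $y$ at any late time can be prescribed up to a tight error.

**Lemma 4.7.** *Let $p$ be ambiguous. There are $\kappa,C,b_0>0$ with the following property. If $z\in D$ and $y(z),b>b_0$, then for every sufficiently large $t$ there is $Q\in\mathcal Q$ under which the solution started at $z$ satisfies*
$$Q\big(|y(x(t))-b|>N\big)\le C\big(e^{-\kappa y(z)}+e^{-\kappa b}+e^{-\kappa N}\big)\qquad\text{for all }N>0.$$

We can now identify the limit distribution.

**Theorem 4.8.** *Under Assumption 4.3, for every $\varphi\in C_b(\overline D)$ and $x_0\in D$, the limit $T_\infty\varphi(x_0)=\lim_{t\to\infty}\hat{\mathbb E}[\varphi(x(t))]$ exists, and*
$$T_\infty\varphi(x_0)=\hat{\mathbb E}[\Phi(x(\infty))],\qquad
\Phi(p)=\begin{cases}\lim_{D\ni z\to p}T_\infty\varphi(z),&p\text{ ambiguous},\\ \varphi(p),&\text{otherwise}.\end{cases}$$
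*The map $\varphi\mapsto T_\infty\varphi(x_0)$ is a sublinear expectation invariant under $(T_t)$. If some equilibrium is ambiguous, it has full support: $T_\infty\varphi(x_0)>0$ whenever $0\le\varphi\not\equiv0$.*

**Proof.** We may assume $0\le\varphi\le1$. Let $u(t,z)=T_t\varphi(z)$, and let $\overline u$ and $\underline u$ be its upper and lower limits as $t\to\infty$. By equicontinuity, both are continuous on $D$. For the same reason, given $\delta>0$ and a compact subset of $D$, we have $u(t,\cdot)\le\overline u+\delta$ on that set for all large $t$. For ambiguous $p$, define provisionally $\Phi(p)=\limsup_{D\ni z\to p}\overline u(z)$.

*Step 1: boundary values.* We claim that
$$\liminf_{D\ni z\to p}\underline u(z)\ge\Phi(p)\ge\varphi(p)\qquad\text{if }\underline\lambda_p<0. \tag{7}$$
By Lemma 4.5(c), the left side is at least $\varphi(p)$. It remains to prove the first inequality for ambiguous $p$.

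Fix $N>0$ and put $S_N(b)=\{z\in D:|y(z)-b|\le N\}$. The change of variables $\xi=e^b(z-p)$ maps $S_{N+1}(b)$ onto a fixed connected set. By (H2), the transformed operators are uniformly elliptic with bounded coefficients, uniformly for large $b$. Hence the Harnack inequality on $S_N(b)$, with time lag one, holds with a constant $H_N$ independent of $b$.

Given $\delta>0$, choose $z'$ with $\overline u(z')>\Phi(p)-\delta$. Take it so close to $p$ that $b=y(z')$ satisfies $e^{-\kappa b}\le\delta$ and $\overline u\le\Phi(p)+\delta$ on $S_{N+1}(b)$. Then choose a large $t_1$ such that
$$u(t_1+1,z')\ge\Phi(p)-\delta,\qquad u\le\Phi(p)+2\delta\ \text{ on }[t_1-1,\infty)\times S_{N+1}(b).$$
The Harnack inequality for $\Phi(p)+2\delta-u$ gives $u(t_1,\cdot)\ge\Phi(p)-3H_N\delta$ on $S_N(b)$.

By (F3), $u(t+t_1,z)\ge E_Q[u(t_1,x(t))]$ for the solution started at $z$. Lemma 4.7 applies for *every* large $t$, so for $z$ near $p$,
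$$\underline u(z)\ge\Phi(p)-3H_N\delta-C\big(e^{-\kappa y(z)}+\delta+e^{-\kappa N}\big).$$
Letting $\delta\to0$, then $N\to\infty$, then $z\to p$ proves (7).

*Step 2: the lower bound.* By (F3) and Fatou's lemma, $\underline u(x_0)\ge E_Q[\underline u(x(s))]$ for all $Q$ and $s$. By Lemma 4.5(a), $x(\infty)$ is q.s. an equilibrium with $\underline\lambda_p<0$. Letting $s\to\infty$ and using (7), we obtain
$$\underline u(x_0)\ge\hat{\mathbb E}[\Phi(x(\infty))].$$

*Step 3: the upper bound.* Let $v(z)$ be the expectation of $\Phi(x(\infty))$ under $a^-$, starting from $z$. If $\underline\lambda_p<0$, Lemma 4.5(c) gives $v(z)\to\Phi(p)$ as $z\to p$. Given $\delta>0$, use (3), (7) and Lemma 4.5(a) to choose $r,R$, with $x_0$ interior to $K_{r,R}$, so that:

- $\varphi\le v+\delta$ on $U_{2r}(p)$ if $\underline\lambda_p<0$;
- $\overline u\le v+\delta$ on $U_{2r}(p)$ if $p$ is ambiguous;
- outside an event of capacity at most $\delta$, the solution never reaches $|x|=R$ and never comes within distance $r$ of an equilibrium with $\underline\lambda_p\ge0$.

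Choose $N$ such that $u(s,\cdot)\le\overline u+\delta$ on $K_{r,R}$ for $s\ge N$, and put $\tau=\tau_{r,R}\wedge t$. By Lemma 4.6, outside an event of capacity at most $\delta+o(1)$, one of two cases occurs:

- $\tau<t-N$, and $|x(\tau)-p|=r$ for an ambiguous $p$;
- $\tau=t$, and $x(t)\in U_r(p)$ for some $p$ with $\underline\lambda_p<0$.

In both cases $u(t-\tau,x(\tau))\le v(x(\tau))+2\delta$. Hence, uniformly in $Q$,
$$E_Q[\varphi(x(t))]\le E_Q[u(t-\tau,x(\tau))]\le E_Q[v(x(\tau))]+3\delta+o(1).$$
Following $Q$ up to $\tau$ and $a^-$ afterwards shows that $E_Q[v(x(\tau))]\le\hat{\mathbb E}[\Phi(x(\infty))]$. Thus $\overline u(x_0)\le\hat{\mathbb E}[\Phi(x(\infty))]$.

So the limit exists throughout $D$ and has the stated form, and (7) shows that the upper limit defining $\Phi(p)$ is a limit. Sublinearity passes to the limit. Invariance follows from $T_tT_s=T_{t+s}$.

*Step 4: full support.* Let $p$ be ambiguous and $\varphi\not\equiv0$. Choose $z,N,b$ so that $S_N(b)$ is compact in $D$ and the bound in Lemma 4.7 is at most $1/2$. By (6), for all large $t$,
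$$u(t+1,z)\ge\tfrac12\min_{S_N(b)}u(1,\cdot)>0.$$
The Harnack inequality gives $u(t+2,x_0)\ge H^{-1}u(t+1,z)$ with $H$ independent of $t$. ∎

**Proof of Theorem 1.2.**

*(i)* If no equilibrium is ambiguous, then $\Phi=\varphi$ on $\mathcal E$, which is convergence in distribution. Taking $\varphi=\operatorname{dist}(\cdot,\mathcal E)\wedge1$ shows that convergence in distribution implies $\operatorname{dist}(x(t),\mathcal E)\to0$ in capacity. If some equilibrium is ambiguous, the same $\varphi$ has $T_\infty\varphi(x_0)>0$, so both convergences fail.

*(ii)* Convergence in capacity makes $x(\infty)$ quasi-continuous, by Lemma 2.2(a). Conversely, if $x(\infty)$ is quasi-continuous, so is $V(x(\infty))$. Theorem 4.2 and (F1) then give $\sup_{s\ge t}\operatorname{dist}(x(s),\mathcal E)\to0$ in capacity. As $\mathcal E$ is finite and paths are continuous, $x(t)\to x(\infty)$ in capacity.

Suppose that every $p$ has $\overline\lambda_p<0$ or $\underline\lambda_p\ge0$, and fix small $\varepsilon,\delta>0$. Take $R$ large and $r$ much smaller than $\varepsilon$. The solution reaches the boundary of $K_{r,R}$ by time $O_{K_{r,R}}(\infty)$. By (3) and Lemma 4.5(a), it first does so next to an equilibrium with $\overline\lambda_p<0$, outside an event of capacity at most $\delta$. By Lemma 4.5(c), it then stays in $U_\varepsilon(p)$ forever, outside another such event. With (5), this gives
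$$\limsup_{t\to\infty}c(|x(t)-x(\infty)|>2\varepsilon)\le2\delta.$$

Suppose instead that $\underline\lambda_p<0\le\overline\lambda_p$ for some $p$, and fix a small $r$. Let $Q_t$ follow $a^-$ up to time $t$ and $a^+$ afterwards. By (6) and Lemma 4.5(c), $Q_t(x(t)\in U_r(p))\ge\delta_0>0$ for all $t\ge1$. By Lemma 4.5(b), $x(\infty)\in\mathcal E\setminus\{p\}$ almost surely under $Q_t$. Hence $c(|x(t)-x(\infty)|\ge r)\ge\delta_0$ for all $t\ge1$.

*(iii)* Suppose that no closed interval contains $0$. Choose a positive $W\in C^2(D)$ that equals $e^{-\kappa y^+}$ near each $p$ with $\overline\lambda_p<0$, equals $e^{\kappa y^-}$ near each $p$ with $\underline\lambda_p>0$, and equals $V$ for large $|x|$. For small $\kappa>0$, (2) and Proposition 4.4 give
$$\mathcal LW\le(-2\beta+C1_K)W$$
for some $\beta>0$ and compact $K\subset D$. Also $W\ge w_\varepsilon>0$ where $\operatorname{dist}(\cdot,\mathcal E)\ge\varepsilon$. The maximal inequality for the supermartingale $W(x(s))e^{2\beta s-CO_K(s)}$ yields
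$$c\Big(\sup_{s\ge t}\operatorname{dist}(x(s),\mathcal E)>\varepsilon\Big)\le c\big(CO_K(\infty)>\beta t\big)+W(x_0)w_\varepsilon^{-1}e^{-\beta t}.$$
By (5), the right side decays exponentially. For small $\varepsilon$, the left side bounds $c(|x(t)-x(\infty)|>2\varepsilon)$.

Conversely, let $0\in[\underline\lambda_p,\overline\lambda_p]$, and let $0\le\varphi\le1$ be continuous, nonzero and compactly supported in $D$. For small $\varepsilon$ we have $c(|x(t)-x(\infty)|>\varepsilon)\ge T_t\varphi(x_0)$. It therefore suffices to show that $t^{-1}\log T_t\varphi(x_0)\to0$. For ambiguous $p$ this follows from Theorem 4.8.

Otherwise one exponent is $0$, and the corresponding pair $(y^*,a^*)$ among $(y^\pm,a^\pm)$ satisfies $|L^{a^*}y^*|\le Ce^{-y}$. Put $F(s)=((1-s^2)^+)^3$ and $\psi_n=F(y^*/n-2)$, extended by zero. For large $n$, $\psi_n$ has compact support in $D$, and $|L^{a^*}y^*|\le1/n$ on that support. With $\rho=1-s^2\in[0,1]$ and $q\in[q_0,q_1]$,
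$$\tfrac q2F''-|F'|\ge\rho\big(12q_0(1-\rho)-(3q_1+6)\rho\big)\ge-C\rho^3.$$
By (2), $L^{a^*}\psi_n\ge-Cn^{-2}\psi_n$, with $C$ independent of $n$. Itô's formula under $a^*$, together with (6), gives $T_t\psi_n(x_0)\ge\delta_ne^{-Ct/n^2}$ for $t\ge1$ and some $\delta_n>0$. By (6) again, $T_1\varphi\ge\delta_n'\psi_n$ for some $\delta_n'>0$. Therefore $\liminf_tt^{-1}\log T_t\varphi(x_0)\ge-C/n^2$. Let $n\to\infty$. ∎

**Remark 4.9.** For continuous $\varphi$ with compact support in $D$, (5) gives $\hat{\mathbb E}\int_0^\infty|\varphi(x(t))|\,dt<\infty$. With an ambiguous equilibrium, time averages therefore give no weight to compact subsets of $D$, while the limit distribution charges every nonempty open subset. The two long-time expectations compared in [8] can thus differ even in their supports.

## 5. Illustrative Examples

**Example 5.1 (Selection with uncertain fluctuations).** Let $\Gamma=[\underline\sigma^2,\overline\sigma^2]$ with $0<\underline\sigma<\overline\sigma$, and let $s>0$. On $D=(0,1)$ consider
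$$dx=x(1-x)(s\,dt+dB).$$
Assumption 4.3 holds with $V=1-x$ and $\eta=sx(1-x)$. Both exponents at $1$ are negative. At $0$ they are $s-\overline\sigma^2/2$ and $s-\underline\sigma^2/2$. Every regime of Theorem 1.2 occurs:

| Parameter | Convergence of $x(t)$ to its quasi-sure limit |
|---|---|
| $2s<\underline\sigma^2$ or $2s>\overline\sigma^2$ | exponentially fast in capacity |
| $2s=\overline\sigma^2$ | in capacity, but not exponentially fast |
| $2s=\underline\sigma^2$ | in distribution, but not in capacity |
| $\underline\sigma^2<2s<\overline\sigma^2$ | not even in distribution |

In the last two rows, $1-x(t)$ is a bounded $G$-semimartingale for which the equivalent conditions of Theorem 3.1 fail.

**Example 5.2 (Noisy gradient descent).** Let $d=m=2$ and $\Gamma=\{a:\underline\sigma^2I\le a\le\overline\sigma^2I\}$ with $\underline\sigma>0$. Let $V\ge0$ be a smooth, radially unbounded Morse function with finitely many critical points and $\nabla^2V\le2I$. Consider
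$$dx=-\nabla V(x)\,dt+k|\nabla V(x)|\,dB,\qquad 0<2k^2\overline\sigma^2<1,$$
started at a noncritical point. Then $\mathcal LV\le-(1-2k^2\overline\sigma^2)|\nabla V|^2$, so Assumptions 4.1 and 4.3 hold.

At a local maximum with Hessian $-\nu I$, the drift of $\log|z|$ in the first-order equation is $\nu+\frac12k^2\nu^2(\operatorname{tr}a-2z^\top az/|z|^2)$. The exponents are therefore
$$\nu\pm\tfrac12k^2\nu^2(\overline\sigma^2-\underline\sigma^2).$$
The invariance principle fails in capacity as soon as $k^2\nu(\overline\sigma^2-\underline\sigma^2)>2$. Arbitrarily large $\nu$ is possible: take $2+\frac12|x|^2-(\epsilon^2+|x|^2)^{1/2}$, for which $\nu=1/\epsilon-1$, and make a small Morse perturbation near its circle of minima. Thus any nonzero uncertainty causes failure for a suitable $V$.

**Example 5.3 (Without (H2), the distribution need not converge).** Let $m=1$ and $\Gamma=[1,3]$. Let $P\ge0$ be smooth and radially unbounded on $\mathbb C=\mathbb R^2$, with finitely many critical points and $P=5-|z|^2/2$ for $|z|\le3$. Let $\zeta$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Starting from $(z,w)=(0,1)\in\mathbb C^2$, consider
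$$dz=\big(-\nabla P(z)+i\zeta(|z|)z\big)dt+w\,(d\langle B\rangle-2\,dt),\qquad dw=(i-1)w\,dt.$$
The function $V=P(z)+|w|^2$ satisfies $\mathcal LV\le-\frac12(|\nabla P|^2+|w|^2)$. So Assumption 4.1 and (H1) hold, and the solution converges q.s.

The modulus $|z|$ increases while $1<|z|<3$. Hence a path with $|z(t)|<2$ has stayed in that disc up to time $t$, and
$$z(t)=e^{(1+i)t}\int_0^te^{-2s}(d\langle B\rangle(s)-2\,ds)\in e^{it}\mathbb R.$$
Let $\varphi(z)=(1-|z-1|)^+$. At the times $t=\pi/2+n\pi$ we get $\hat{\mathbb E}[\varphi(z(t))]=0$. At $t=2n\pi$ with $n\ge1$, the constant variance $2+1/\sinh t$ gives $z(t)=1$, so $\hat{\mathbb E}[\varphi(z(t))]=1$.

## 6. Conclusion

The invariance principle for $G$-SDEs need not provide a settling time common to all scenarios. Under the hypotheses of [18], it does so whenever the limit of the Lyapunov function is quasi-continuous. Under Assumption 4.3, it holds in capacity exactly when no equilibrium has Lyapunov exponents of strictly opposite signs. We have not obtained necessary and sufficient conditions for degenerate noise or non-isolated equilibria, nor the exact decay rates when an exponent vanishes.

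## 7. Appendix

### 7.1. Proof of Proposition 4.4

We combine Khasminskii's reduction to the sphere [11] with the vanishing discount method of ergodic control [1]. Let $L_p^a$ be the operator with coefficients $f_p,g_p,h_p$. We first find $C^2$ functions $\chi^\pm$, homogeneous of degree zero, and constants such that
$$\max_aL_p^a(\log|z|+\chi^+)=\overline\lambda_p,\qquad\min_aL_p^a(\log|z|+\chi^-)=\underline\lambda_p. \tag{8}$$
For $d=1$ take $\chi^\pm=0$.

For $d\ge2$, $L_p^a$ acts on functions of degree zero as a uniformly elliptic operator on the sphere with Lipschitz coefficients. The function $k^a=L_p^a\log|z|$ has degree zero and is Lipschitz on the sphere. The discounted control problem with reward $k^a$ gives a solution of
$$\delta w_\delta=\max_a(L_p^aw_\delta+k^a),\qquad|\delta w_\delta|\le\max_{a,z}|k^a(z)|,$$
which is classical by Theorem 2.3(a). The non-negative function $w_\delta-\min w_\delta$ vanishes somewhere and solves a linear equation with uniformly bounded right side. Apply Theorem 2.3 in finitely many charts of the connected sphere. It bounds this function, first in supremum norm and then in $C^{2+\alpha}$, uniformly in $\delta$. A subsequential limit as $\delta\to0$ solves the first equation in (8) with some constant. Replacing $k^a$ by $-k^a$ and changing signs gives the second.

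The operators are affine in $a$, and $\Gamma$ is convex. A partition of unity therefore gives smooth feedbacks that attain such maxima or minima up to any positive continuous tolerance. Itô's formula, under arbitrary $Q$ and under these feedbacks, identifies the constants in (8) with the limits defining the exponents.

Put $y^\pm(x)=y(x)-\chi^\pm(z)$, where $z=x-p$. By homogeneity,
$$|\nabla y^\pm|\le C|z|^{-1},\qquad|\nabla^2y^\pm|\le C|z|^{-2},\qquad z\cdot\nabla y^\pm=-1.$$
With (H2), this gives the bounds on $q^a(y^\pm)$ and $L^ay^\pm$, and shows that $L^ay^\pm=L^a_py^\pm+O(|z|)$. Near each $p$, choose $a^+$ to minimize $L^ay^+$ and $a^-$ to maximize $L^ay^-$, with tolerance $|z|=e^{-y}$. The remaining claims follow from (8). ∎

### 7.2. Proof of Lemma 4.5

(a) Put $Y=y^--e^{-y^-/2}$. By (2), near $p$ and for all $a$,
$$L^aY\le Ce^{-y}-\tfrac{q_0}8e^{-y^-/2}\le0.$$
After multiplication by a cutoff, $Y$ is a non-negative $C^2$ function on $D$ with $L^aY\le C1_K$ for some compact $K\subset D$. For large $n$, the process $(Y+nV)(x(t))$ is then a non-negative supermartingale under every $Q$. Since $Y\to\infty$ at $p$, the maximal inequality gives the claim.

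(b) Use the same argument with $y^+$ in place of $y^-$, under the feedback $a^+$ only.

(c) By (2),
$$L^ae^{-\kappa y^\pm}=\kappa e^{-\kappa y^\pm}\big(-L^ay^\pm+\tfrac\kappa2q^a(y^\pm)\big).$$
Take $\kappa$ small. If $\underline\lambda_p<0$, this is negative near $p$ for $y^-$ and $a=a^-$. If $\overline\lambda_p<0$, it is negative near $p$ for $y^+$ and all $a$. Since $e^{-\kappa y^\pm}$ is comparable to $|x-p|^\kappa$, optional stopping finishes the proof. ∎

### 7.3. Proof of Lemma 4.6

Choose a non-negative $Y\in C^2(D)$ that equals $y^++e^{-y^+/2}$ near each $p$ with $\overline\lambda_p\le0$. In small neighborhoods of these points, (2) gives, for all $a$,
$$L^aY\ge-Ce^{-y}+\tfrac{q_0}8e^{-y^+/2}\ge0,\qquad q_0/4\le q^a(Y)\le q_1.$$
We use a Gaussian barrier of the kind employed in [9]:
$$w(s,z)=(1+s)^{-\alpha}\exp\Big(-\frac{Y(z)^2}{2q_1(1+s)}\Big),\qquad\alpha=\frac{q_0}{8q_1}.$$
It decreases in $Y$, so in those neighborhoods
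$$L^aw\le\frac{q^a(Y)}2\Big(\frac{Y^2}{q_1^2(1+s)^2}-\frac1{q_1(1+s)}\Big)w\le\Big(\frac{Y^2}{2q_1(1+s)^2}-\frac\alpha{1+s}\Big)w=w_s.$$
All other points that can be visited up to $\tau_{r,R}$ lie in a compact set $K\subset D$. There $L^aw-w_s\le Cw$ for all $s\ge0$. Consequently
$$w(t-s,x(s))\,e^{-CO_K(s)},\qquad0\le s\le t,$$
stopped at $\tau_{r,R}$, is a supermartingale under every $Q$. Its initial value is at most $(1+t)^{-\alpha}$.

Let $w_0>0$ be the minimum of $w$ on $[0,N]\times K_{r,R}$. By the maximal inequality, the capacity in the lemma is at most
$$c(O_K(\infty)>n)+e^{Cn}w_0^{-1}(1+t)^{-\alpha}.$$
Let $t\to\infty$ and then $n\to\infty$, using (5). ∎

### 7.4. Proof of Lemma 4.7

Put $\mu=\frac14\min(\overline\lambda_p,-\underline\lambda_p)$ and $\kappa=2\mu/q_1$. Choose $b_0$ so large that Proposition 4.4 applies on $\{y\ge b_0\}$ and
$$L^{a^+}y^+\le-3\mu,\qquad L^{a^-}y^-\ge3\mu$$
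there. For $t\ge|y(z)-b|/\mu$, the curve
$$\ell(s)=\min\{y(z)+\mu s,\ b+\mu(t-s)\},\qquad0\le s\le t,$$
joins $y(z)$ to $b$ and has $|\ell'|\le\mu$. Let $\zeta(\xi)=\xi^+\wedge1$, and let $Q$ follow the feedback
$$a(s,x)=\zeta\big(y(x)-\ell(s)\big)\,a^+(x)+\big[1-\zeta\big(y(x)-\ell(s)\big)\big]\,a^-(x).$$
Let $\tau$ be the exit time from $\{y>b_0\}$. The constants below do not depend on $z$, $b$ or $t$.

*Tracking.* Put $W_+=e^{\kappa(y^+-\ell)}$ and $W_-=e^{-\kappa(y^--\ell)}$. By (2),
$$(\partial_s+L^a)W_\pm\le\kappa(\mu-3\mu+\mu)W_\pm=-\kappa\mu W_\pm.$$
This holds for $W_+$ on $\{y\ge\ell+1\}$ and for $W_-$ on $\{y\le\ell\}$. Off the respective region, both $W_\pm$ and $(\partial_s+L^a)W_\pm$ are bounded. Hence $W=W_++W_-$ satisfies $(\partial_s+L^a)W\le-\kappa\mu W+C$ on $\{y>b_0\}$.

Since $W(0,z)\le C$, Itô's formula for $e^{\kappa\mu s}W(s,x(s))$ gives $E_Q[W(t,x(t))1_{\{\tau>t\}}]\le C$. As $W(t,\cdot)\ge C^{-1}e^{\kappa|y-b|}$,
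$$Q\big(|y(x(t))-b|>N,\ \tau>t\big)\le Ce^{-\kappa N}.$$

*Exit.* We have $L^ae^{-\kappa y^-}\le0$ on $\{y\le\ell\}$, and $L^ae^{-\kappa y^-}\le Ce^{-\kappa\ell}$ on $\{y>\ell\}$. At time $\tau$, the function $e^{-\kappa y^-}$ is bounded below by a positive constant. Therefore
$$Q(\tau\le t)\le C\Big(e^{-\kappa y(z)}+\int_0^te^{-\kappa\ell(s)}ds\Big)\le C\big(e^{-\kappa y(z)}+e^{-\kappa b}\big).$$
Adding the two bounds proves the lemma. ∎
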